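# Single-Vector Asynchronous Gossip Algorithm for Non-Smooth Convex Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The recent Goal-PD algorithm minimizes a sum of non-smooth convex functions by pairwise gossip, with constant step sizes and two stored vectors per node. Classical gossip averaging stores only one. We show that one vector also suffices for general convex minimization. Our algorithm, Solo-PD, uses one proximal step and one message per active node. It converges almost surely on every connected graph, at an ergodic rate $\mathcal O(1/T)$, and linearly for piecewise linear-quadratic objectives. We then establish two limits of one-vector schemes with fixed linear coefficients. First, some node must wait for its neighbor's proximal output before computing its own, so two vectors are optimal for simultaneous updates such as those of Goal-PD. Second, the result does not extend to saddle-point problems: on a tree, one vector per node suffices for monotone inclusions if and only if the tree is a star, whereas two vectors always suffice.

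## 1 Introduction

Gossip algorithms let a network of small devices solve a common problem through random pairwise exchanges [2]. On such devices, the state kept between exchanges is a scarce resource. For non-smooth convex objectives, asynchronous primal-dual methods have long stored a number of vectors proportional to the node's degree [4, 5]. Van Elst, Fercoq, Colin and Clémençon [1] reduced this number to two with Goal-PD, which keeps a primal estimate and an aggregated dual variable. They also observed that, for mean estimation, one of these determines the other, and Goal-PD collapses to pairwise averaging. This raises the question studied here: *is the second vector needed in general?*

There are good reasons to expect so. The subgradient method stores one vector but needs vanishing step sizes [3]. Dual coordinate ascent stores one vector but relies on strong convexity [11, 12]. For homogeneous, time-invariant gradient methods, a single state per node is provably insufficient [6].

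In this paper, we introduce **Solo-PD**, which nevertheless stores a single vector per node. All nodes but one add a quadratic to their objective and run dual coordinate ascent. The remaining node, the *anchor*, subtracts the sum of these quadratics through a Douglas–Rachford step on one edge. The correction is thus applied far from where the bias is created. We control this mismatch with a Lyapunov function in which each node's Bregman divergence is weighted according to a hitting time. Our contributions are as follows.

• **One vector per node.** Solo-PD halves the state of Goal-PD, with the same number of proximal steps and messages per exchange. Only the anchor needs information about the graph or the sampling law.

• **Convergence guarantees.** We prove almost-sure convergence for closed proper convex objectives, an ergodic $\mathcal O(1/T)$ rate, and linear convergence for piecewise linear-quadratic (PLQ) objectives.

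• **Necessity of an anchor.** We derive a normal form for all correct one-vector schemes. In each of them, some node always computes second and extrapolates its neighbor's output.

• **Minimization versus saddle points.** On any graph with a bridge between two non-leaf nodes, every one-vector scheme fails on a quadratic saddle-point problem in the plane. In the gossip model, convex minimization therefore needs strictly less memory than monotone inclusion.

Section 2 reviews related work. Section 3 presents Solo-PD and its analysis, and Section 4 gives the lower bounds. Complete proofs are in the supplementary materials.

## 2 Preliminaries

This section places the memory question in the literature and recalls the property of proximal operators on which our analysis rests.

### 2.1 Decentralized Convex Optimization

Let $G=([n],E)$ be a connected graph with $n\ge2$. Collections of node vectors are matrices in $\mathbb R^{n\times p}$, with the Frobenius inner product. For a positive semidefinite $M$, we write $\|y\|_M^2:=\langle y,My\rangle$ and $M^+$ for the pseudo-inverse. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1:=\mathbf 1_{[n]}$. For an oriented edge $e=(k,l)$, let $b_e:=\mathbf 1_{\{k\}}-\mathbf 1_{\{l\}}$. Memory always means the number of vectors in $\mathbb R^p$ kept between activations.

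**Problem Formulation.** Node $i$ holds a closed proper convex function $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, and the network seeks
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x).\tag{1}$$
As in [1], we assume that a KKT pair exists: a point $x^\star$ and subgradients $\mu_i^\star\in\partial f_i(x^\star)$ with $\sum_i\mu_i^\star=0$.

| Method | Vectors per node | Step sizes |
|---|---|---|
| Subgradient [3] | 1 | Vanishing |
| AsyncADMM [4], DAPD [5] | $\mathcal O(\text{degree})$ | Constant |
| Goal-PD [1] | 2 | Constant |
| **Solo-PD** | **1** | **Constant** |

*Table 1: Gossip methods for general non-smooth convex objectives.*

**Dual Methods.** For strongly convex $f_i$, the dual of (1) is smooth and can be solved by pairwise updates that preserve a zero sum [11, 12]. Solo-PD uses this update away from the anchor. We also borrow the use of the Laplacian pseudo-inverse and of effective resistances from this line of work.

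**Splitting with Minimal Lifting.** Ryu [7] initiated the study of the memory required by resolvent splittings. Malitsky and Tam [8] showed that $n-1$ vectors in total are necessary and sufficient when each of $n$ resolvents is evaluated once per iteration, and graph-based versions appear in [9]. These methods sweep through the network in a prescribed order, reusing each output later in the sweep, so they are not gossip methods. Our normal form is a gossip analogue of the parametrization in [7], where skew operators also serve as counterexamples.

**Unbalanced Douglas–Rachford.** The closest work to our analysis is that of Nilsson, Åkerman and Giselsson [10]. Using a Lyapunov function with a Bregman term, they show that Douglas–Rachford splitting with unequal step sizes converges for two convex functions, although it can diverge for monotone operators [7]. For $n=2$, Solo-PD is their method. In that case convexity enlarges the admissible parameters but saves no memory. Compensating strong convexity in one term by weak convexity in another also appears in [13].

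### 2.2 Proximal Operators and Conjugates

Write $\operatorname{prox}_{\sigma,f}(z):=\arg\min_x\{f(x)+\|x-z\|^2/(2\sigma)\}$. For $\alpha>0$, the conjugate $\phi:=(f+\frac\alpha2\|\cdot\|^2)^*$ is convex and differentiable, with the $1/\alpha$-Lipschitz gradient
$$\nabla\phi(z)=\operatorname{prox}_{1/\alpha,f}(z/\alpha).$$
Moreover, $x=\nabla\phi(z)$ if and only if $z-\alpha x\in\partial f(x)$. A single vector $z$ therefore encodes both a point and a subgradient at that point. For median estimation, with $f(x)=|x-m|/2$, the point $\nabla\phi(z)$ is the observation $m$ clipped to $[(z-\frac12)/\alpha,(z+\frac12)/\alpha]$.

## 3 Solo-PD

We first fix the sampling model and the parameters, and then state the algorithm and its guarantees.

### 3.1 Problem Formulation and Framework

At each iteration, an edge is drawn independently from a law $(p_e)_{e\in E}$ with $p_{\min}:=\min_ep_e>0$. We write $\mathbb E_t$ for the expectation given the first $t$ draws.

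Choose as anchor any node whose removal leaves $G$ connected, such as a leaf of a spanning tree. Label it $n$, label one of its neighbors $1$, and set $e_0:=(1,n)$. The anchor ignores its other edges. The set $E'$ of remaining edges is connected and spanning.

The parameters are $\alpha_1,\dots,\alpha_{n-1}>0$, edge steps $\gamma_e>0$ and an anchor parameter $s>0$. Set
$$a:=\sum_{i<n}\alpha_i,\qquad\alpha_n:=-a,\qquad w_e:=p_e\gamma_e,\qquad L:=\sum_{e\in E'}w_eb_eb_e^\top.$$
Let $H_i\ge0$, for $i<n$, be the expected time to reach node $1$ from $i$ for the walk on $E'$ with jump rates $w_{ij}/\alpha_i$. Equivalently,
$$H_1=0,\qquad\sum_{j:\{i,j\}\in E'}w_{ij}(H_i-H_j)=\alpha_i\quad(1<i<n).\tag{2}$$

**Assumption 1 (Step Sizes).** We have $\gamma_e\le\alpha_i/2$ for every $e\in E'$ and every endpoint $i\ne n$ of $e$, and
$$s\ \ge\ a+2w_{e_0}\Big(\max_iH_i+\frac1{p_{\min}}\Big).$$

### 3.2 Algorithm and Convergence Analysis

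> **Algorithm 1: Solo-PD**
>
> 1. **Init:** $z_i^0=0$ for all $i\in[n]$.
> 2. **For** $t=1,2,\dots$, draw $e=(k,l)$ with probability $p_e$. If $e\in E'$:
>    - each endpoint $i\neq n$ computes and sends $x_i=\operatorname{prox}_{1/\alpha_i,f_i}(z_i/\alpha_i)$;
>    - if $e=e_0$, the anchor then computes and sends $x_n=\operatorname{prox}_{1/s,f_n}\big(x_1+(z_n+ax_1)/s\big)$;
>    - $z_k\gets z_k+\gamma_e(x_l-x_k)$ and $z_l\gets z_l+\gamma_e(x_k-x_l)$.

The outputs are discarded after the exchange. They define a Lipschitz function $x(z)=(x_1,\dots,x_n)$ of the state, and we write $x^t:=x(z^t)$. Each node $i<n$ can recompute its estimate at any time, and the anchor obtains its own whenever $e_0$ is drawn.

The state stays in $\mathcal S:=\{z:\sum_iz_i=0\}$. The proximal optimality conditions read
$$z_i=\mu_i+\alpha_ix_i\quad(i<n),\qquad z_n=\mu_n+\alpha_nx_n+(s+a)(x_n-x_1),\qquad\mu_i\in\partial f_i(x_i).\tag{3}$$
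For $e=(k,l)$, let $v_e(z):=x_k(z)-x_l(z)$, and define the residual $\Phi(z):=\frac12\sum_{e\in E'}\gamma_e\|v_e(z)\|^2$. Since $\sum_i\alpha_i=0$, (3) gives
$$\mathcal Z^\star:=\{z\in\mathcal S:\Phi(z)=0\}=\{(\mu_i^\star+\alpha_ix^\star)_{i\in[n]}:(x^\star,\mu^\star)\text{ is a KKT pair}\}.$$

The natural potential is $\frac12\|z-z^\star\|_{L^+}^2$. With $y_i=x_i-x^\star$, its expected decrease involves the form $\sum_i\alpha_i\|y_i\|^2+(s+a)\langle y_n-y_1,y_n\rangle$, which is in general indefinite. The following identity repairs it.

**Lemma 1 (Hitting-Time Identity).** *Let $\theta_i:=(s-a)/w_{e_0}-2H_i$ for $i<n$, let $\theta_n:=0$, and let $\bar\theta_e:=(\theta_k+\theta_l)/2$ for $e=(k,l)$. For every $y\in\mathbb R^{n\times p}$,*
$$\sum_i\alpha_i\|y_i\|^2+(s+a)\langle y_n-y_1,y_n\rangle+\sum_i\theta_i\langle y_i,(Ly)_i\rangle=\frac{s+a}2\|y_1-y_n\|^2+\sum_{e=(k,l)\in E'}w_e\bar\theta_e\|y_k-y_l\|^2.$$

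To first order, the added term is the expected decrease of a weighted sum of Bregman divergences. With $\phi_i:=(f_i+\frac{\alpha_i}2\|\cdot\|^2)^*$ and $z^\star\in\mathcal Z^\star$, we therefore set
$$V(z;z^\star):=\frac12\|z-z^\star\|_{L^+}^2+\sum_{i<n}\theta_i\big[\phi_i(z_i)-\phi_i(z_i^\star)-\langle x^\star,z_i-z_i^\star\rangle\big].$$
Let $g(x):=\sum_if_i(x_i)$, let $g^\star$ be the optimal value of (1), and let $D_g(x):=g(x)-g^\star-\sum_i\langle\mu_i^\star,x_i-x^\star\rangle\ge0$.

**Proposition 1 (One-Iteration Inequality).** *Under Assumption 1, for every $z^\star\in\mathcal Z^\star$ and $t\ge0$,*
$$\mathbb E_t\big[V(z^{t+1};z^\star)\big]\le V(z^t;z^\star)-\Phi(z^t)-D_g(x^t).$$

Lemma 1 and Proposition 1 are proved in Appendix A. They lead to our main result.

**Theorem 1 (Almost-Sure Convergence).** *Under Assumption 1, $z^t$ converges almost surely and in $L^1$ to a random point $z^\infty\in\mathcal Z^\star$. In particular, all estimates $x_i^t$ converge almost surely to a common minimizer of (1).*

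*Proof Sketch.* Proposition 1 shows that the iterates are bounded and that the residuals are summable, so all cluster points lie in $\mathcal Z^\star$. Since $V$ is comparable to the squared distance, uniformly in $z^\star$, there is only one cluster point. See Appendix B. ∎

**Remark 1 (On the choice of parameters).** Let $\Delta\ge1$ bound the distance in $E'$ from node $1$ to every node. For any $\rho>0$, Assumption 1 holds with
$$\alpha_i=\rho\ \ (i<n),\qquad\gamma_e=\rho/2,\qquad s\ge3\rho\,n\Delta\,p_{e_0}/p_{\min}.$$
The anchor then needs $n$ exactly, but only an upper bound on $\Delta\,p_{e_0}/p_{\min}$. The other nodes need only $\rho$. Hitting times cannot be removed from the assumption: if $s<w_{e_0}\sum_{i<n}\alpha_iH_i/a$, then $L^1$ convergence to a solution fails for some strongly convex quadratics. Both claims are proved in Appendix F.

We now turn to rates. A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two [16]. This covers the pinball loss used for medians and quantiles.

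**Theorem 2 (Convergence Rates).** *Let Assumption 1 hold.*

*(i) Fix $z^\star\in\mathcal Z^\star$, and set $V_0:=V(0;z^\star)$ and $\bar x^T:=\frac1T\sum_{t<T}x^t$. Then*
$$\mathbb E\|\bar x^T\|_L\le\frac{3\sqrt{2V_0}}T,\qquad\mathbb E\,|g(\bar x^T)-g^\star|\le\frac{V_0+3\sqrt{2V_0}\,\|\mu^\star\|_{L^+}}T.$$

*(ii) If every $f_i$ is PLQ, there is a deterministic $q\in(0,1)$ such that $\|z^t-z^\infty\|+\|x^t-x(z^\infty)\|=\mathcal O(q^t)$ almost surely.*

*Proof Sketch.* For (i), the sum of the $Lx^t$ telescopes up to a martingale with bounded variance. For (ii), as in [1], we use Robinson's error bound, which here makes $\Phi$ dominate the squared distance to $\mathcal Z^\star$ once $\Phi$ is small. See Appendix C. ∎

The average in (i) describes the trajectory and is not stored by the algorithm.

## 4 Limits of One-Vector Gossip

Solo-PD singles out one node, and its analysis uses function values. We show that both features reflect real obstructions.

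### 4.1 One-Vector Schemes

Let node $i$ hold a maximal monotone operator $B_i$, with resolvents $J_{\sigma B_i}:=(I+\sigma B_i)^{-1}$. The goal is now to find a zero of $\sum_iB_i$, and (1) is the case $B_i=\partial f_i$.

**Definition 1 (One-Vector Scheme).** A scheme specifies a set of oriented edges of $G$ that covers all nodes, and ignores the other edges. Node $i$ stores $z_i\in\mathbb R^p$, initialized as an arbitrary function of $i$ and $B_i$. When a specified edge $e=(k,l)$ is drawn, its endpoints compute and exchange
$$x_{e,k}=J_{\sigma_eB_k}(c_ez_k),\qquad x_{e,l}=J_{\sigma_e'B_l}(c_e'z_l+c_e''x_{e,k}),$$
where $\sigma_e,\sigma_e'>0$. Each endpoint $i$ then replaces $z_i$ by a linear combination of $z_i$, $x_{e,k}$ and $x_{e,l}$. All coefficients are real numbers that may depend on the edge, the node, the graph and the sampling law, but not on time or on the operators.

The scheme *solves* an instance if $z^t$ converges in $L^1$ to a limit at which, almost surely, all outputs equal a common zero of $\sum_iB_i$.

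Solo-PD is such a scheme, and it solves (1) by Theorem 1. Our lower bounds use only operators of the form $B_i(x)=h_ix-u_i$. We call an instance *quadratic* if all $h_i>0$. We call it *planar* if $\mathbb R^p=\mathbb R^2\cong\mathbb C$ and all $\operatorname{Re}h_i>0$. Planar instances are the optimality conditions of strongly convex–strongly concave quadratic games in two scalar variables.

**Proposition 2 (Normal Form).** *Suppose that a one-vector scheme solves all quadratic instances. After rescaling each $z_i$ by a nonzero constant, its update on $e=(k,l)$ is*
$$x_{e,k}=(\alpha_kI+B_k)^{-1}z_k,\qquad x_{e,l}=(s_eI+B_l)^{-1}(z_l+\beta_ex_{e,k}),\qquad z\gets z-\gamma_eb_e(x_{e,k}-x_{e,l}),\tag{4}$$
*where $\alpha_k>0$, $s_e>0$, $\beta_e=s_e-\alpha_l$ and $\sum_i\alpha_i=0$. The edges with $\gamma_e\ne0$ form a connected spanning subgraph.*

The proof is in Appendix D. Since the $\alpha_i$ sum to zero and some are positive, some $\alpha_l$ is negative. This node can never compute first, and on its edges $c_e''=1-\alpha_l/s_e$.

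**Corollary 1 (An Anchor Is Necessary).** *In every such scheme, some node computes second on all its edges, with $c_e''>1$. In particular, no one-vector scheme whose endpoints compute simultaneously, as those of Goal-PD do, solves all quadratic instances.*

### 4.2 Monotone Inclusions

Call a scheme in normal form *attractive* if all $\gamma_e\ge0$.

**Theorem 3 (Memory Separation).** *Let $p=2$ and $n\ge3$, and fix any sampling law.*

*(i) If $G$ has a bridge whose endpoints both have degree at least two, no one-vector scheme solves all planar instances.*

*(ii) If an attractive scheme solves all planar instances, some node of $G$ is adjacent to all others.*

*(iii) Conversely, if some node is adjacent to all others, an attractive scheme solves every monotone inclusion that has a solution.*

*In particular, a tree admits a one-vector scheme for monotone inclusions if and only if it is a star.*

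*Proof Sketch.* When the $h_i$ are large and imaginary, the expected iteration has eigenvalues that leave $1$ tangentially to the unit circle. Keeping them in the unit disk forces a certain rational function to dominate the Laplacian form. Testing this inequality on a bridge gives $\beta_e>0$, which creates a pole unless the second endpoint is a leaf. Part (iii) is the known randomized Douglas–Rachford method [4, 14], applied in the reduced product space of [17]. See Appendix E. ∎

The lower bounds extend to $p>2$ by letting each $B_i$ act as the identity on the extra coordinates.

**Remark 2 (Two vectors suffice).** With resolvents in place of proximal operators, Goal-PD solves monotone inclusions on every connected graph. The proof of [1, Proposition 1] uses convexity only to bound the Bregman gap by an inner product, which at a KKT pair is nonnegative by monotonicity. That inequality thus holds with the gap replaced by zero, and it bounds the second moments. The proof of [1, Theorem 1] otherwise needs only that the operators have closed graphs.

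## 5 Conclusion

One stored vector per node suffices for exact non-smooth convex minimization by gossip, with constant step sizes, on every connected graph. Within Definition 1, this requires a node that computes second, and it is impossible in general for monotone inclusions.

The gain is in memory, and we do not claim that Solo-PD is faster than Goal-PD: the constant $V_0$ grows with the hitting times. Our lower bounds concern $L^1$ convergence of schemes that exchange only resolvent outputs. We do not know whether Theorem 3(ii) holds without the sign condition.

# Supplementary Materials

Appendices A to C contain the convergence analysis of Solo-PD. Appendix D derives the normal form, Appendix E proves the memory separation, and Appendix F justifies Remark 1.

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** We first check that
$$L\theta=-2\alpha+(s+a)b_{e_0}.$$
For $1<i<n$, this is (2). At node $n$, both sides equal $a-s$. At node $1$, it follows because both sides sum to zero.

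Next, $\sum_i\theta_i\langle y_i,(Ly)_i\rangle=\sum_ew_e\langle\theta_ky_k-\theta_ly_l,y_k-y_l\rangle$, and
$$\langle\theta_ky_k-\theta_ly_l,y_k-y_l\rangle=\bar\theta_e\|y_k-y_l\|^2+\frac{\theta_k-\theta_l}2\big(\|y_k\|^2-\|y_l\|^2\big).$$
Weighted by $w_e$, the last terms sum to
$$\frac12\sum_i(L\theta)_i\|y_i\|^2=-\sum_i\alpha_i\|y_i\|^2+\frac{s+a}2\big(\|y_1\|^2-\|y_n\|^2\big).$$
The claim follows from $\|y_1\|^2-\|y_n\|^2+2\langle y_n-y_1,y_n\rangle=\|y_1-y_n\|^2$. ∎

**Proof of Proposition 1.** Assumption 1 gives $\theta_i\ge2/p_{\min}$ for $i<n$. Write $y_i:=x_i^t-x^\star$, $v_e:=v_e(z^t)$ and $\delta:=z^{t+1}-z^t$. Then $\mathbb E_t\delta=-Lx^t=-Ly$.

*Quadratic part.* Let $R_e:=b_e^\top L^+b_e$. Testing $L\succeq w_eb_eb_e^\top$ on $L^+b_e$ gives $w_eR_e\le1$. Hence
$$\mathbb E_t\|\delta\|_{L^+}^2=\sum_ep_e\gamma_e^2R_e\|v_e\|^2\le2\Phi(z^t).\tag{5}$$
Since $z^t-z^\star\in\mathcal S$ and $L^+L$ is the orthogonal projection onto $\mathcal S$, the quadratic part of $V$ changes in expectation by at most $-\langle z^t-z^\star,y\rangle+\Phi(z^t)$.

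*Bregman part.* By smoothness of $\phi_i$, the $i$-th bracket in $V$ changes by at most $\langle y_i,\delta_i\rangle+\|\delta_i\|^2/(2\alpha_i)$. Since $\gamma_e\le\alpha_i/2$, the weighted sum changes in expectation by at most
$$-\sum_i\theta_i\langle y_i,(Ly)_i\rangle+\frac12\sum_ew_e\bar\theta_e\|v_e\|^2.$$

*Combination.* With $\mu$ as in (3),
$$\langle z^t-z^\star,y\rangle=\langle\mu-\mu^\star,y\rangle+\sum_i\alpha_i\|y_i\|^2+(s+a)\langle y_n-y_1,y_n\rangle,$$
and the subgradient inequality gives $\langle\mu-\mu^\star,y\rangle\ge D_g(x^t)$. Adding the two parts and applying Lemma 1,
$$\mathbb E_tV(z^{t+1};z^\star)-V(z^t;z^\star)\le-D_g(x^t)-\frac{s+a}2\|v_{e_0}\|^2-\frac12\sum_e(w_e\bar\theta_e-\gamma_e)\|v_e\|^2.$$
For $e\ne e_0$, we have $w_e\bar\theta_e\ge2\gamma_e$. For $e=e_0$, we have $w_e\bar\theta_e\ge\gamma_e$ and $s+a\ge\gamma_e$. The right-hand side is thus at most $-D_g(x^t)-\Phi(z^t)$. ∎

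## B Proof of Theorem 1

We adapt the stochastic Fejér argument of [14]. Each bracket in $V$ lies between $0$ and $\|z_i-z_i^\star\|^2/(2\alpha_i)$, and $L^+$ is positive definite on $\mathcal S$. So there are $m_V,M_V>0$ with
$$m_V\|z-z^\star\|^2\le V(z;z^\star)\le M_V\|z-z^\star\|^2\qquad(z\in\mathcal S,\ z^\star\in\mathcal Z^\star).\tag{6}$$

Let $Q$ be a countable dense subset of $\mathcal Z^\star$. By Proposition 1, each $V(z^t;z^\star)$ is a nonnegative supermartingale, and $\sum_t\mathbb E\Phi(z^t)<\infty$. Almost surely, therefore, $\Phi(z^t)\to0$ and $V(z^t;z^\star)$ converges for all $z^\star\in Q$.

On this event, $(z^t)$ is bounded and has a cluster point $z^\infty$, which lies in $\mathcal Z^\star$ by continuity of $\Phi$. For $z^\star\in Q$, (6) gives
$$m_V\limsup_t\|z^t-z^\star\|^2\le\lim_tV(z^t;z^\star)\le M_V\|z^\infty-z^\star\|^2.$$
Letting $z^\star\to z^\infty$ within $Q$ shows that $z^t\to z^\infty$. By (6) and Proposition 1, $(z^t)$ is bounded in $L^2$, so it also converges in $L^1$. ∎

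## C Proof of Theorem 2

**Part (i).** Summing Proposition 1 gives $\sum_t\mathbb E[\Phi(z^t)+D_g(x^t)]\le V_0$. By convexity, $\mathbb ED_g(\bar x^T)\le V_0/T$.

Let $N_T:=\sum_{t<T}(z^{t+1}-z^t+Lx^t)$. This is a martingale, and (5) gives $\mathbb E\|N_T\|_{L^+}^2\le2V_0$. We have
$$TL\bar x^T=(z^0-z^\star)-(z^T-z^\star)+N_T,$$
and each of the three terms has expected squared $L^+$-norm at most $2V_0$. Since $\|L\bar x^T\|_{L^+}=\|\bar x^T\|_L$, the first bound follows. The second follows from $\mu^\star\in\mathcal S$, which gives
$$|g(\bar x^T)-g^\star|\le D_g(\bar x^T)+\|\mu^\star\|_{L^+}\|\bar x^T\|_L.$$

**Part (ii).** Proximal operators of convex PLQ functions are piecewise affine [16, Proposition 12.30]. Hence so is $F:z\mapsto(v_e(z))_{e\in E'}$ on $\mathcal S$, whose zero set is $\mathcal Z^\star$. For such a map, Robinson's theorem [15] gives a constant $\kappa$ with $\operatorname{dist}(z,F^{-1}(0))\le\kappa\|F(z)\|$ whenever $\|F(z)\|$ is below a fixed threshold.

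Set $U(z):=\inf_{z^\star\in\mathcal Z^\star}V(z;z^\star)$. By (6), there are $\varepsilon>0$ and $c\in(0,1)$ such that $\Phi(z)\le\varepsilon$ implies $\Phi(z)\ge cU(z)$. Taking the infimum in Proposition 1 gives $\mathbb E_tU(z^{t+1})\le U(z^t)-\Phi(z^t)$. For each $N$, the process
$$(1-c)^{-t}\,U(z^t)\,\mathbb I\{\Phi(z^j)\le\varepsilon\text{ for all }N\le j\le t\},\qquad t\ge N,$$
is therefore a nonnegative supermartingale, and is almost surely bounded. Since $\Phi(z^t)\to0$, almost surely there is an $N$ for which the indicator always equals one. Thus $\operatorname{dist}(z^t,\mathcal Z^\star)=\mathcal O(q^t)$ with $q:=\sqrt{1-c}$.

Finally, $F$ is Lipschitz and vanishes on $\mathcal Z^\star$, so $\|z^{t+1}-z^t\|=\mathcal O(q^t)$. Summing the tail and using that $x(\cdot)$ is Lipschitz completes the proof. ∎

## D Proof of Proposition 2

On quadratic instances the coordinates evolve separately, so we may take $p=1$.

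**Step 1: the outputs.** Take $h_i=1$ and $u_i=x^\star-\mu_i$ with $\sum_i\mu_i=0$. The solution is $x^\star$, and $B_i(x^\star)=\mu_i$. Since all outputs equal $x^\star$ at the limit,
$$c_ez_k^\infty=x^\star+\sigma_e\mu_k,\qquad c_e'z_l^\infty+c_e''x^\star=x^\star+\sigma_e'\mu_l.$$
For each $i$, the pair $(x^\star,\mu_i)$ ranges over $\mathbb R^2$. Hence $c_e,c_e'\ne0$ and $z_i^\infty=\kappa_i(\mu_i+\alpha_ix^\star)$, with constants $\kappa_i\ne0$ and $\alpha_i$ that must agree across the edges at $i$.

Rescale so that $\kappa_i=1$. Then $c_e=\sigma_e=1/\alpha_k$, $c_e'=\sigma_e'=:1/s_e$ and $c_e''=1-\alpha_l/s_e$. These are the outputs in (4).

**Step 2: the increments.** Let $T_e$ be the update map of edge $e$. We have $\sum_ep_e\mathbb E\|T_ez^t-z^t\|=\mathbb E\|z^{t+1}-z^t\|\to0$, so $T_ez^\infty=z^\infty$. The increment of $z_i$ is thus a linear form in $(z_i,x_{e,k},x_{e,l})$ that vanishes at every $(\mu_i+\alpha_ix^\star,x^\star,x^\star)$. Consequently $T_ez=z-d_e(x_{e,k}-x_{e,l})$ for some $d_e\in\mathbb R^n$ supported on $e$.

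**Step 3: the expected iteration.** For general $h$ and $u$, set $\zeta:=z+u$. Then
$$x_{e,k}=\frac{\zeta_k}{\alpha_k+h_k},\qquad x_{e,l}=\frac{\zeta_l+\beta_ex_{e,k}}{s_e+h_l}.$$
So $x_{e,k}-x_{e,l}=\ell_e(\zeta)$, where the linear form $\ell_e$ does not depend on $u$, has a nonzero coefficient on $\zeta_l$, and vanishes at the nonzero vector $\alpha+h$. Moreover,
$$\mathbb E_t\zeta^{t+1}=(I-K_h)\zeta^t,\qquad K_h:=\sum_ep_ed_e\ell_e,\qquad\zeta^\infty=(\alpha+h)\frac{\sum_iu_i}{\sum_ih_i}.$$
The trajectory of $\zeta$ depends on $u$ only through $\zeta^0$, while its limit depends on every $u_i$. Therefore
$$\text{for fixed }h,\text{ each }\zeta_i^0\text{ is a non-constant function of }u_i.\tag{7}$$

**Step 4: the conservation law.** Fix $h=\mathbf 1$. Since $K_h$ is singular, there is $\omega\ne0$ with $\omega^\top K_h=0$. The martingale $\omega^\top\zeta^t$ converges in $L^1$ to a constant, so it is almost surely constant. Hence $(\omega^\top d_e)\ell_e(\zeta^0)=0$ for all $e$ and $u$. By (7), $\omega^\top d_e=0$ for all $e$.

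Now let $\omega\ne0$ be any vector orthogonal to all $d_e$. Then $\omega^\top\zeta^t$ is conserved on every quadratic instance, so
$$\sum_i\omega_i\zeta_i^0(h_i,u_i)=C(h)\sum_iu_i,\qquad C(h):=\frac{\sum_i\omega_i(\alpha_i+h_i)}{\sum_ih_i}.$$
Changing $u_i$ from $0$ to $1$ shows that $C(h)$ depends only on $h_i$. This holds for every $i$, so $C$ is constant. It follows that $\omega=C\mathbf 1$ and $\sum_i\alpha_i=0$.

The $d_e$ therefore span exactly $\mathbf 1^\perp$. Thus $d_e=\gamma_eb_e$, and the edges with $\gamma_e\neq0$ connect all nodes. ∎

We record a consequence for later use.

**Lemma 2 (Stability in Mean).** *If a scheme of the form (4) solves the quadratic or planar instance $(h,u)$ for a given $h$ and all $u$, then $I-K_h$ has spectral radius at most one.*

*Proof.* Step 3 applies unchanged over $\mathbb C$, and $(I-K_h)^t\zeta^0=\mathbb E\zeta^t$ converges for all $u$. By (7), two values of $u_i$ give initial states that differ in coordinate $i$ alone. Subtracting the two runs shows that every column of $(I-K_h)^t$ converges. ∎

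## E Proof of Theorem 3

For parts (i) and (ii), suppose that a scheme solves all planar instances. These include the quadratic ones, so it has the form (4). Call an edge *active* if $w_e:=p_e\gamma_e\ne0$. Sums below run over active edges, and $L:=\sum_ew_eb_eb_e^\top$. The active graph is connected and spanning, so no row of $L$ vanishes.

### E.1 A necessary inequality

**Lemma 3.** *We have $L\succeq0$. For every $x\in\mathbb R^n$ such that all $(Lx)_i\ne0$,*
$$\Psi(x):=\sum_i\alpha_ix_i^2+\sum_{e=(k,l)}w_e\beta_e\frac{x_l(x_k-x_l)^2}{(Lx)_l}\ \ge\ \frac12x^\top Lx.\tag{8}$$

*Proof.* By continuity, the conclusion of Lemma 2 holds whenever all $\operatorname{Re}h_i\ge0$. Take $h_i=\eta_i/\tau$, with real $\eta_i\ne0$ and small complex $\tau\neq0$. Step 3 gives
$$\ell_e(\zeta)=\frac{\alpha_l+h_l}{s_e+h_l}\Big(\frac{\zeta_k}{\alpha_k+h_k}-\frac{\zeta_l}{\alpha_l+h_l}\Big),$$
and hence
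$$K_h=\tau L(\tau)\operatorname{diag}(\eta+\tau\alpha)^{-1},\qquad L(\tau):=\sum_{e=(k,l)}w_e\frac{\eta_l+\tau\alpha_l}{\eta_l+\tau s_e}\,b_eb_e^\top.$$
For $\eta=\mathbf 1$ and $\tau\downarrow0$, we have $K_h/\tau\to L$. A negative eigenvalue of $L$ would contradict Lemma 2, so $L\succeq0$.

*Choice of instance.* By continuity, it suffices to prove (8) outside the zero set of a nonzero polynomial. We may thus assume that all $x_i\ne0$ and that $x^\top Lx>0$. Set $\eta_i:=(Lx)_i/x_i$, so that $x$ lies in the kernel of $L-\operatorname{diag}\eta$.

We may also assume that this kernel is one-dimensional. Indeed,
$$\operatorname{diag}(x)(L-\operatorname{diag}\eta)\operatorname{diag}(x)=\sum_ew_ex_kx_l\,b_eb_e^\top.$$
By the matrix-tree theorem, the cofactors of this matrix equal $\sum_{\mathcal T}\prod_{e\in\mathcal T}w_ex_kx_l$, summed over active spanning trees. To see that this polynomial is nonzero, substitute $x_i=r^{2^i}$. The edge exponents $2^k+2^l$ are distinct, so a unique spanning tree attains the highest power of $r$.

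*Perturbation.* Let $P(\nu,\tau):=\det(L(\tau)-\nu\operatorname{diag}(\eta+\tau\alpha))$. At $(1,0)$, the matrix is singular with adjugate $\kappa xx^\top$, $\kappa\ne0$. Jacobi's formula and $L'(0)=-\sum_ew_e\beta_e\eta_l^{-1}b_eb_e^\top$ give
$$\partial_\nu P(1,0)=-\kappa\,x^\top Lx\ne0,\qquad\partial_\tau P(1,0)=-\kappa\,\Psi(x).$$
There is therefore an analytic root $\nu(\tau)=1-\tau\Psi(x)/(x^\top Lx)+\mathcal O(\tau^2)$, and $1-\tau\nu(\tau)$ is an eigenvalue of $I-K_h$. For $\tau=\mathrm i\epsilon$, all $h_i$ are imaginary, so
$$1\ge|1-\tau\nu(\tau)|^2=1+\epsilon^2\Big(1-\frac{2\Psi(x)}{x^\top Lx}\Big)+\mathcal O(\epsilon^3).$$
Letting $\epsilon\to0$ proves (8). ∎

### E.2 Bridges and poles

**Lemma 4.** *Every bridge $e=(k,l)$ of the active graph has $w_e>0$ and $\beta_e>0$.*

*Proof.* Let $S$ be the side containing $k$, and let $\alpha(S):=\sum_{i\in S}\alpha_i$. Then $w_e=\mathbf 1_S^\top L\mathbf 1_S\ge0$, so $w_e>0$.

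Apply (8) to $x=\mathbf 1+r\mathbf 1_S+\epsilon y$, where $r\ne0$ and all $(Ly)_i\ne0$, and let $\epsilon\to0$. For any other edge, the numerator in (8) is $\mathcal O(\epsilon^2)$, while the denominator is a nonzero multiple of $\epsilon$ or tends to $\pm w_er$. These terms vanish in the limit, which leaves
$$\alpha(S)(2r+r^2)-\beta_er\ge\tfrac12w_er^2\qquad\text{for all }r\ne0.$$
Hence $\beta_e=2\alpha(S)\ge w_e>0$. ∎

For an active neighbor $j$ of $l$, set $c_{lj}:=\beta_e$ if their edge is oriented as $e=(j,l)$, and $c_{lj}:=0$ otherwise.

**Lemma 5.** *If row $l$ of $L$ is not proportional to any other row, then for all distinct active neighbors $j,j'$ of $l$,*
$$\frac{c_{lj}}{w_{lj}}+\frac{c_{lj'}}{w_{lj'}}=0,\tag{9}$$
*and the terms of $\Psi$ with denominator $(Lx)_l$ sum to $x_l\sum_jc_{lj}(x_l-x_j)$.*

*Proof.* In the independent variables $y_j:=x_l-x_j$, these terms sum to $x_lQ_l/(Lx)_l$, where $Q_l:=\sum_jw_{lj}c_{lj}y_j^2$ and $(Lx)_l=\sum_jw_{lj}y_j$.

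At a generic point of the hyperplane $(Lx)_l=0$, the other denominators are nonzero. So is $x_l$, because the hyperplane contains $\mathbf 1$. If $Q_l\ne0$ at such a point, then $\Psi\to-\infty$ from one side, contradicting (8). Thus $Q_l$ vanishes on the hyperplane and is divisible by $(Lx)_l$. Comparing the coefficients of $y_j^2$ identifies the quotient as $\sum_jc_{lj}y_j$, and comparing those of $y_jy_{j'}$ gives (9). ∎

### E.3 Completing the proof

**Part (i).** Since the active graph is connected and spanning, the given bridge is active and each of its endpoints has another active edge. Write it as $e=(k,l)$, and let $S$ be the side containing $k$.

Row $l$ of $L$ is not proportional to a row $j\notin\{k,l\}$, since $(L\mathbf 1_S)_l\ne0=(L\mathbf 1_S)_j$. It is not proportional to row $k$, since $l$ has an active neighbor other than $k$, and this neighbor is not adjacent to $k$. So (9) holds, and $c_{lk}/w_{lk}>0$ by Lemma 4.

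If $l$ had three or more active neighbors, (9) would force all the ratios to vanish. Hence $l$ has exactly one further active neighbor $j$, and $c_{lj}/w_{lj}<0$. But any active cycle through $\{l,j\}$ would then contain $e$, so $\{l,j\}$ is also a bridge of the active graph. Lemma 4 gives $c_{lj}/w_{lj}\ge0$, a contradiction.

**Part (ii).** All active weights are now positive, so $\ker L=\mathbb R\mathbf 1$. As $n\ge3$, no two rows of $L$ are proportional. By Lemma 5,
$$\Psi(x)=\sum_i\alpha_ix_i^2+\sum_{e=(k,l)}\beta_ex_l(x_l-x_k).$$
This quadratic form satisfies (8) everywhere by continuity, and it vanishes at $\mathbf 1$. Being positive semidefinite, its matrix has zero row sums, so $\Psi(x)=\frac12\sum_e\beta_e(x_k-x_l)^2$.

Taking $x=\mathbf 1_S$ in (8) shows that every cut contains an active edge with $\beta_e>0$. These edges form a connected spanning subgraph $G^+$. If $(k,l)\in G^+$, then (9) shows that all other active edges at $l$ have negative $\beta$, so $l$ is a leaf of $G^+$. A connected graph in which every edge contains a leaf is a star.

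**Part (iii).** Let $k$ be adjacent to all other nodes. Use (4) on the edges $(k,l)$, with $\alpha_k=n-1$, $\alpha_l=-1$, $s_e=\gamma_e=1$ and $z^0=0$. Put $y_l:=-z_l$ for $l\ne k$, and let $\bar y$ be their mean, so that $z_k=(n-1)\bar y$. Activating $(k,l)$ replaces $y_l$ by
$$(\mathcal Dy)_l:=y_l+J_{B_l}(2x_k-y_l)-x_k,\qquad x_k=J_{B_k/(n-1)}(\bar y).$$
The maps $y\mapsto(x_k,\dots,x_k)$ and $(J_{B_l})_{l\ne k}$ are firmly nonexpansive, hence so is their Douglas–Rachford operator $\mathcal D$. Its fixed points are the vectors $y_l^\star=x^\star-\mu_l^\star$, where $\mu_i^\star\in B_i(x^\star)$ and $\sum_i\mu_i^\star=0$. For $W(y):=\sum_l\|y_l-y_l^\star\|^2/p_{kl}$,
$$\mathbb E_tW(y^{t+1})-W(y^t)=\|\mathcal Dy^t-y^\star\|^2-\|y^t-y^\star\|^2\le-\|\mathcal Dy^t-y^t\|^2.$$
The argument of Appendix B now gives convergence to a fixed point, almost surely and in $L^1$. ∎

## F Proof of Remark 1

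**The explicit choice.** Let $i,j<n$ be neighbors with $H_i>H_j$. Sum (2) over the set $\{k<n:H_k\ge H_i\}$, which does not contain node $1$. Interior terms cancel and boundary terms are nonnegative, so $w_{ij}(H_i-H_j)\le a$.

With $\alpha_i=\rho$ and $\gamma_e=\rho/2$, summing along a shortest path to node $1$ gives $\max_iH_i\le2\Delta(n-1)/p_{\min}$. The threshold in Assumption 1 is therefore at most
$$\rho(n-1)+\rho\frac{p_{e_0}}{p_{\min}}\big(2\Delta(n-1)+1\big)\le3\rho\,n\Delta\frac{p_{e_0}}{p_{\min}}.$$

**Failure for small $s$.** Suppose that $s<w_{e_0}\sum_{i<n}\alpha_iH_i/a$, and first take all $f_i=0$. For $\lambda>0$, let $x_1=1$ and solve $(Lx)_i+\lambda\alpha_ix_i=0$ for $1<i<n$. The maximum principle gives $0\le x_i\le1$, and (2) gives $x_i=1-\lambda H_i+\mathcal O(\lambda^2)$.

Let $m(\lambda):=\sum_{i<n}\alpha_ix_i\in[\alpha_1,a]$. Consider the state with $z_i=\alpha_ix_i$ for $i<n$ and $z_n=-m(\lambda)$. Its anchor output satisfies $x_n-x_1=(a-m(\lambda))/s$. The expected increment $-Lx(z)$ equals $\lambda z$ at the nodes $1<i<n$. It does so at node $n$, and hence at node $1$ by the zero sum, precisely when
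$$\lambda\,m(\lambda)=\frac{w_{e_0}}s\big(a-m(\lambda)\big).$$
By the assumption on $s$, the left-hand side is the smaller one for small $\lambda$. It is the larger one for large $\lambda$. So $I-K_0$ has an eigenvalue $1+\lambda>1$. The spectral radius of $I-K_h$ remains above one for small $h>0$, and Lemma 2 concludes. ∎
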